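# Interleaved Sample Splitting for Time Series: A Sharp Threshold for the Block Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lunde (2019) justifies sample splitting for time series when the selection half precedes the inference half. We determine how finely the two halves can be interleaved. Let $2n$ observations be cut into blocks of length $L$ that go alternately to selection and to inference, with no buffers. Suppose that the $\beta$-mixing coefficients are bounded by a positive nonincreasing sequence $b_r=O(r^{-a})$, and that the summands have bounded $q$th moments, where $q>2$ and $a>q/(q-2)$. We prove that the split is asymptotically valid for the normalized sums of all such arrays if and only if $b_{L+1}\log\log n\to0$. For $b_r=r^{-a}$ the critical block length is $(\log\log n)^{1/a}$, whereas approximation by independent blocks requires $L\gg n^{1/(a+1)}$.

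The lower bound comes from a strictly stationary, finitely dependent array. When $b_{L+1}\log\log n\to\infty$, its selection half determines the inference statistic up to $o_P(1)$. The upper bound does not need stationarity, and it extends to nondegenerate least squares models selected from a fixed finite list. Under the same mixing and moment conditions, assigning the blocks by fair coin flips is valid whenever $L\to\infty$.

## 1 Introduction

We study how a time series may be divided between model selection and inference. Lunde (2019) uses the first half for selection and the second half for inference, and proves that the two become asymptotically independent in the sense needed for confidence intervals. That paper allows non-stationarity and points out two costs of doing so. A model chosen on the first half may suit the second half poorly, and the target parameter describes only the second half.

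Interleaving the halves addresses both problems. If blocks of length $L$ alternate between the two roles, the average of a moment sequence $(\mu_t)$ over the inference set differs from its full-sample average by at most $\frac{L}{2n}\sum_t|\mu_{t+1}-\mu_t|$. Short blocks are therefore desirable. They also create many boundaries across which information can pass.

We find the exact limit under polynomial or faster $\beta$-mixing. Blocks can be far shorter than coupling arguments suggest, but it is not enough that their length diverges. The obstruction is of iterated-logarithm type.

### 1.1 Problem Setup

Let $Y_1,\dots,Y_{2n}$ be a row of a triangular array of random vectors of arbitrary dimension. Write $n=KL$ and cut the time axis into $2K$ consecutive blocks of length $L$. Limits are taken along any sequence of pairs $(K,L)$ with $n\to\infty$.

A *design* assigns each block to the selection set $A$ or to the inference set $B$. The *alternating design* puts the odd blocks in $A$ and the even blocks in $B$. Lunde's split is the case $K=1$.

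Let $\mathcal A=\sigma(Y_t:t\in A)$. For centered variables $X_t=f_{n,t}(Y_t)$, put
$$Z=\frac1{\sqrt n}\sum_{t\in B}X_t .$$

**Definition 1 (Validity).** A sequence of designs is *valid* for $Z$ if
$$d_{BL}\big(\mathcal L(Z\mid\mathcal A),\mathcal L(Z)\big)\xrightarrow{P}0,$$
where $d_{BL}$ is the bounded Lipschitz metric.

This is Lunde's definition for a single model. Section 2.6 passes to a selected model. Our main quantity is the *leakage*
$$\Lambda=\mathbb E\big[(\mathbb E[Z\mid\mathcal A])^2\big].$$

### 1.2 Notions of Weak Dependence

Let $d_{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. The $\beta$-mixing coefficient at lag $r$ is
$$\beta_r=\max_l\ d_{TV}\big(\mathcal L(Y_1^l,Y_{l+r}^{2n}),\ \mathcal L(Y_1^l)\otimes\mathcal L(Y_{l+r}^{2n})\big).$$

**Assumption 1.** We fix $q\in(2,\infty)$ and a nonincreasing sequence $b_r\in(0,1]$ with $b_r=O(r^{-a})$ for some $a>q/(q-2)$.

An array is *admissible* if $\beta_r\le b_r$ for all $r$, and the $X_t$ are real and centered with $\|X_t\|_q\le1$. When all moments are bounded, any $a>1$ is allowed. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the objects in Assumption 1 and may change between occurrences. An unmarked norm is the $L^2$ norm.

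We use two standard facts. Choose $s\in(2,q)$ and $\kappa\in(0,1]$ with $a(1-2/s)\ge1+\kappa$. If $F$ and $G$ are functions of time intervals at lag at least $r$, the covariance inequality of Davydov (1968) gives
$$|\operatorname{Cov}(F,G)|\le Cb_r^{1-2/s}\|F\|_s\|G\|_s\le Cr^{-1-\kappa}\|F\|_s\|G\|_s. \tag{1}$$
In particular, $\operatorname{Var}(\sum_{t\in T}X_t)\le C|T|\max_t\|X_t\|_s^2$ for every set $T$.

For $k$ time intervals with successive lags at least $r$, induction gives
$$d_{TV}(\text{joint law},\ \text{product of the marginal laws})\le(k-1)b_r. \tag{2}$$
For $k=3$, it follows that the middle interval has $\beta$-dependence at most $3b_r$ on the union of the outer two. Hence (1) also holds when $F$ depends on the middle interval and $G$ depends on both outer intervals.

### 1.3 Related Work

Rinaldo, Wasserman and G'Sell (2019) study sample splitting for independent data. The closest work to ours is Lunde (2019), which treats one cut and, under $\beta$-mixing, needs no mixing rate. Barber and Pananjady (2025) give sharp $\beta$-mixing bounds for split conformal prediction, also with a contiguous split.

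Several cuts are usually handled through (2), or through the coupling of Berbee (1979). See Yu (1994), and Semenova et al. (2023) for cross-fitting. In our setting one would trim $g=o(L)$ observations from the ends of each inference block and require $Kb_g\to0$. This needs $L\gg n^{1/(a+1)}$ if $b_r=r^{-a}$, and $L\gg\log n$ if $b_r=e^{-r}$. Interlaced mixing conditions avoid this accumulation of errors, but they do not follow from $\beta$-mixing (Bradley, 2005).

Two recent papers allow interleaved folds. Li (2026) bounds the bias at one test point by mixing coefficients at its distance from the training set. Balkus, Laith and Hejazi (2026) study the empirical process remainder in cross-fitting with consistent nuisance estimators. Neither addresses the law of a normalized sum given the whole selection set.

Our proofs borrow several ideas:

- Mixing sequences whose past and future jointly reveal the present were constructed by Bradley (1986) and by Burton, Denker and Smorodinsky (1996). We hide information in a similar spirit, using the additive form of secret sharing (cf. Shamir, 1979).
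- Rare large increments on many scales also produce the factor $\log\log n$ in the square variation of a random walk (Taylor, 1972; Qian, 1998; Lewko and Lewko, 2011).
- The upper bound uses random dyadic grids (Nazarov, Treil and Volberg, 2003) and a stopped Hellinger process (Jacod and Shiryaev, 2003, Chapter IV).

## 2 Main Results

### 2.1 Threshold Theorem

**Theorem 1 (Sharp Block Length).** Under Assumption 1, the alternating designs are valid for every admissible array if and only if
$$b_{L+1}\log\log n\to0. \tag{3}$$

For $b_r=r^{-a}$, condition (3) reads $L/(\log\log n)^{1/a}\to\infty$. For $b_r=e^{-r}$, it reads $L-\log\log\log n\to\infty$.

We first construct the counterexample and then bound the leakage. The proof of Theorem 1 is completed in Section 2.4.

### 2.2 A Stationary Counterexample

The example adds one auxiliary covariate to i.i.d. Gaussian data. This covariate reports rare windows on which the data have a large sum. A report can be read from any set of times whose gaps contain at most $L$ points, and it is destroyed by a longer gap.

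**Theorem 2 (Reconstruction from the Selection Set).** There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $L\le n^{1/4}$, $\varepsilon\in(0,1]$ and $d\ge1$. There is a strictly stationary sequence $Y_t=(X_t,V_t)\in\mathbb R^d\times[0,1]$ such that:

1. the $X_t$ are i.i.d. $N(0,I_d)$;
2. $\beta_r\le\varepsilon$ for all $r$, and $\beta_r=0$ for $r\ge L+2$;
3. under the alternating design, each coordinate $Z_m$ of $Z$ has an $\mathcal A$-measurable estimate $\hat Z_m$ with
$$\mathbb E(\hat Z_m-Z_m)^2\le\frac{168\,d}{\varepsilon\log\log n}+\frac4{\sqrt n},\qquad \mathbb E[\hat Z_mZ_m]\ge1-\frac4{\sqrt n}.$$

*Proof.* **Construction.** Let $J=\lfloor\log_2(\sqrt n/L)\rfloor$ and $N_j=2^jL$ for $1\le j\le J$. Put $p=\varepsilon/(6dJ)$, and define $z$ by $P(|N(0,1)|>z)=p$. Since $p\le1/J$, for $n\ge n_0$ we have
$$z^2\ge\log J\ge\tfrac12\log\log n .$$
Let $g(u)=\operatorname{sign}(u)\mathbf 1\{|u|>z\}$.

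Take $(X_t)_{t\in\mathbb Z}$ i.i.d. $N(0,I_d)$. A *window* is a triple $w=(u,j,m)$ with $u\in\mathbb Z$, $1\le j\le J$ and $1\le m\le d$. Its *core* is the integer interval $(u,u+N_j]$, and its *span* is $D_w=(u-L,u+N_j+L]$. With independent $\eta_w\sim\mathrm{Bernoulli}(1/N_j)$, define
$$G_w=N_j^{-1/2}\sum_{u<t\le u+N_j}X_{t,m},\qquad M_w=\eta_w\,g(G_w)\in\{-1,0,1\}.$$

For every set $E\subset D_w$ that meets each run of $L+1$ consecutive points of $D_w$, draw independent uniform *shares* $(V_{w,E,t})_{t\in E}$ in $\mathbb R/\mathbb Z$. If $M_w\ne0$, overwrite the last share so that the shares sum to $M_w/3$. Given $(X,\eta)$, every proper subfamily of these shares is i.i.d. uniform.

Finitely many shares carry the time index $t$. List them in a fixed order of the labels $(u-t,j,m,E-t)$, and encode the list as $V_t\in[0,1]$ by a fixed Borel injection. The resulting sequence is strictly stationary.

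**Long lags.** Delete a run $H$ of $L+1$ consecutive times. If $H\subset D_w$, every set $E$ for $w$ loses a share. The remaining shares of $w$ are then i.i.d. uniform and independent of everything else.

If $H\not\subset D_w$, then $D_w$ ends before the last point of $H$ or begins after its first point. In the first case the core lies before $H$, and no share lies after $H$. The second case is symmetric. The observations before and after $H$ are therefore functions of independent families, so $\beta_{L+2}=0$.

**Short lags.** Fix $t$. For each $(j,m)$, at most $2N_j$ spans contain both $t$ and $t+1$. Each of these windows has $M_w\neq0$ with probability $p/N_j$.

Let $Y^\circ$ be obtained by omitting the overwriting step for all these windows. Then $P(Y^\circ\ne Y)\le2dJp=\varepsilon/3$, and $Y^\circ_{\le t}$ is independent of $Y^\circ_{>t}$. Comparing the joint laws and both marginals gives $\beta_1\le\varepsilon$.

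**Reconstruction.** Fix $m$. If $D_w\subset[1,2n]$, then $A\cap D_w$ is one of the sets $E$, and the sum of its shares determines $M_w$ almost surely. Summing over these windows with third index $m$, the statistic
$$T=\sum_w\sqrt{N_j}\,M_w$$
is therefore $\mathcal A$-measurable. There are at most $2n$ windows on each scale, so
$$\mathbb E[T\mid X]=\sum_wN_j^{-1/2}g(G_w),\qquad \mathbb E\operatorname{Var}(T\mid X)\le2nJp .$$

Write $g(u)=\gamma u+\tilde g(u)$, where $\gamma=\mathbb E[G_wg(G_w)]\ge zp$. The Hermite expansion of $\tilde g$ starts at degree three, and $\mathbb E\tilde g(G_w)^2\le p$.

For windows on scales $N_i\le N_j$, the correlation of $G_w$ and $G_{w'}$ lies in $[0,(N_i/N_j)^{1/2}]$. It is nonzero for at most $4nN_j$ pairs. Mehler's formula thus gives
$$\operatorname{Var}\Big(\sum_wN_j^{-1/2}\tilde g(G_w)\Big)\le4np\sum_{i,j}2^{-|i-j|}\le12nJp .$$

The linear part of $\mathbb E[T\mid X]$ equals $J\gamma\sum_{t\le2n}a_tX_{t,m}$. Here $a_t\in[0,1]$, and $a_t=1$ except at no more than $2(N_J+L)\le4\sqrt n$ times. Define
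$$\hat Z_m=\frac1{\sqrt n}\Big(\frac T{J\gamma}-\sum_{t\in A}X_{t,m}\Big).$$
Then $\hat Z_m=Z_m+n^{-1/2}\sum_t(a_t-1)X_{t,m}+\Delta$, where $\Delta$ is centered and uncorrelated with every $X_{t,m}$, and
$$\mathbb E\Delta^2\le\frac{14Jp}{(J\gamma)^2}\le\frac{14}{z^2Jp}\le\frac{168\,d}{\varepsilon\log\log n}.$$
Both inequalities follow. ∎

The total probability of a report crossing a given time is of order $Jp$, and this is what $\beta$-mixing restricts. The reports carry a signal-to-noise ratio of order $z^2Jp$. The extra factor $z^2$ is the source of $\log\log n$.

### 2.3 A Matching Bound on the Leakage

**Theorem 3 (Leakage Bound).** Under Assumption 1, for the alternating design, every admissible array and every $n\ge16$,
$$\Lambda\le C\big(b_{L+1}\log\log n+L^{-c}\big).$$

We decompose the leakage over about $\log n$ scales. Applying the mixing bound separately on each scale would cost a factor $\log n$. We show instead that all scales share a single total variation budget of order $b_{L+1}$.

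**Notation.** When bounding $\Lambda$, we may assume that each $Y_t$ takes finitely many values. Indeed, replace $Y_t$ by successively finer finite quantizations, and $X_t$ by its conditional expectation given the quantized value. This preserves admissibility, and the leakages converge by martingale convergence.

Call blocks $2k-1$ and $2k$ together *cell* $k$. Cells outside $[1,K]$ are empty. For an interval $I$ of cells, let $\mathcal Y(I)$ be generated by its observations and $\mathcal A(I)$ by its selection observations. Let $S_I$ be $L^{-1/2}$ times the sum of $X_t$ over its inference times.

In this section and in the appendices, $J=\lceil\log_2K\rceil+1$. For a shift $\omega\in\{0,\dots,2^J-1\}$, let $\mathcal D_j$ be the partition of $\mathbb Z$ into the intervals $\omega+2^jk+\{0,\dots,2^j-1\}$, $k\in\mathbb Z$.

For $I\in\mathcal D_j$, let $\hat I\in\mathcal D_{j+1}$ be its parent. Let $I^*$ be $I$ enlarged by $2|I|$ cells on each side, and write $\hat I^*$ for $(\hat I)^*$. Define
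$$e_I=\mathbb E[S_I\mid\mathcal A(\hat I^*)]-\mathbb E[S_I\mid\mathcal A(I^*)].$$
Sums over $\mathcal D_j$ include only the intervals meeting $[1,K]$. There are at most $CK/2^j$ of them.

For a given finite-valued variable $W$, let $\nu_{\mathcal H}$ denote its conditional law given $\mathcal H$. Put $H^2(\mu,\nu)=\sum_w(\sqrt{\mu(w)}-\sqrt{\nu(w)})^2$.

The following lemmas are proved in the appendices. The first three hold for every design and every admissible array.

**Lemma 1 (One Cell).** For every cell $k$, $\|\mathbb E[S_{\{k\}}\mid\mathcal A]\|\le CL^{-c}$.

**Lemma 2 (Tails).** If $|T|\le m$ and $\bar S=m^{-1/2}\sum_{t\in T}X_t$, then for all $z\ge0$,
$$\mathbb E(|\bar S|-z)_+^2\le C(e^{-cz^2}+m^{-c}).$$

**Lemma 3 (Decomposition over Scales).** With $\omega$ uniformly distributed,
$$\Lambda\le CL^{-c}+\frac CK\,\mathbb E_\omega\sum_{0\le j<J}\sum_{I\in\mathcal D_j}\|e_I\|^2 .$$

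**Lemma 4 (Hellinger Increments).** Let $P$ be the joint law of two finite-valued variables, called the first and second sides. Let $Q$ be the product of their laws, and suppose that $d_{TV}(P,Q)\le\beta$.

(i) Let $W$ and the $\sigma$-field $\mathcal E$ be determined by the first side. Let $\mathcal H$ be generated by $\mathcal E$ and a function of the second side. Let $p$ and $p'$ be the densities $dP/dQ$ on $\mathcal H$ and on $\mathcal H\vee\sigma(W)$. For $\Gamma\in\mathcal H$,
$$\mathbb E_P[\mathbf 1_\Gamma H^2(\nu_{\mathcal H},\nu_{\mathcal E})]=\mathbb E_Q[\mathbf 1_\Gamma(\sqrt{p'}-\sqrt p)^2]\le4\beta .$$

(ii) Let $p_1,p_1',p_2,p_2',\dots$ be the densities along a finite increasing chain of $\sigma$-fields. Then
$$P(\max_ip_i>2)\le2\beta,\qquad\sum_i\mathbb E_Q\big[\mathbf 1\{p_i\le2\}(\sqrt{p_i'}-\sqrt{p_i})^2\big]\le3\beta .$$

**Lemma 5 (Gain in Prediction).** Let $|\zeta|\le z$ and $\delta=\mathbb E[\zeta\mid\mathcal C,W]-\mathbb E[\zeta\mid\mathcal C]$. For $N$ indices $x$, let $\mathcal F_x\supset\mathcal C\vee\sigma(\zeta)$ and $\Gamma_x\in\mathcal F_x$. Put $G=N^{-1}\sum_x\mathbf 1_{\Gamma_x}$. Then
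$$(\mathbb EG)\,\|\delta\|\le2z\Big(\frac1N\sum_x\mathbb E[\mathbf 1_{\Gamma_x}H^2(\nu_{\mathcal F_x},\nu_{\mathcal C})]\Big)^{1/2}+z\sqrt{\operatorname{Var}G}.$$

*Proof of Theorem 3.* Put $\beta=b_{L+1}$. Since $\Lambda\le\mathbb EZ^2\le C$, we may assume $\beta\le1/8$. Fix $\omega$.

Write $I^*=[l,r]$ and $\hat I^*=[l',r']$. Then $e_I$ is the orthogonal sum of
$$e_I^-=\mathbb E[S_I\mid\mathcal A[l',r]]-\mathbb E[S_I\mid\mathcal A[l,r]],\qquad e_I^+=\mathbb E[S_I\mid\mathcal A[l',r']]-\mathbb E[S_I\mid\mathcal A[l',r]].$$
We treat $e_I^-$ first.

**Step 1: one cut, all scales.** Fix a cell $x$. Take as first side the selection data in cells $\le x$, and as second side all data in cells $>x$. Either one side is empty, or the inference block of cell $x$ separates them. Hence $d_{TV}(P,Q)\le\beta$.

For each $j<J$ there is one $I\in\mathcal D_j$ whose left neighbour $I^-=I-2^j$ contains $x$. The associated endpoints satisfy
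$$2^j\le x-l_j\le x-l_j'<5\cdot2^j,\qquad3\cdot2^j\le r_j-x<4\cdot2^j .$$
Let $W_j$ be the selection data in $[l_j',l_j-1]$, and set
$$\mathcal E_{x,j}=\mathcal A[l_j,x]\ \subset\ \mathcal C_j=\mathcal A[l_j,r_j]\ \subset\ \mathcal F_{x,j}=\mathcal E_{x,j}\vee\mathcal Y[x+1,r_j].$$

The endpoint bounds give $\mathcal F_{x,j}\vee\sigma(W_j)\subset\mathcal F_{x,j+3}$ and $\mathcal C_j\vee\sigma(W_j)\subset\mathcal C_{j+3}$. Each residue class of $j$ modulo $3$ thus provides two chains for Lemma 4(ii).

Let $F_{x,j}$ be the event that $j$ is the first level in its residue class at which the density on $\mathcal F_{x,j}$ or on $\mathcal C_j$ exceeds $2$. Let $\Gamma_{x,j}$ be the event that no $F_{x,i}$ with $i\le j$ and $i\equiv j\pmod 3$ occurs. Both events belong to $\mathcal F_{x,j}$.

With conditional laws referring to $W_j$, put
$$h_{x,j}=\mathbb E[\mathbf 1_{\Gamma_{x,j}}H^2(\nu_{\mathcal F_{x,j}},\nu_{\mathcal C_j})].$$
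Lemma 4 and the triangle inequality for $H$, through $\nu_{\mathcal E_{x,j}}$, yield
$$\sum_jh_{x,j}\le36\beta,\qquad\sum_jP(F_{x,j})\le12\beta,\qquad P(\Gamma_{x,j})\ge1-4\beta\ge\tfrac12. \tag{4}$$

**Step 2: one scale, many cuts.** Fix $I\in\mathcal D_j$ and put $N=2^j$. The objects $\mathcal C_j$ and $W_j$ are the same for all $x\in I^-$. Let $G=N^{-1}\sum_{x\in I^-}\mathbf 1_{\Gamma_{x,j}}$. Then
$$1-G=\sum_{i\le j,\ i\equiv j\ (\mathrm{mod}\ 3)}G_i,\qquad G_i=\frac1N\sum_{x\in I^-}\mathbf 1_{F_{x,i}}.$$

The event $F_{x,i}$ depends only on cells within distance $7\cdot2^i$ of $x$. If $|x-x'|\le16\cdot2^i$, bound the covariance of the two indicators by the average of their probabilities. If $|x-x'|=16\cdot2^i+k$ with $k\geq1$, bound it by $b_{kL}$. Since $a>1$,
$$\operatorname{Var}G_i\le\frac{C2^i}{N^2}\sum_{x\in I^-}P(F_{x,i})+\frac C{NL}.$$
Adding standard deviations and applying Cauchy–Schwarz gives
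$$N\operatorname{Var}G\le C\sum_{i\le j}2^{-(j-i)/2}\sum_{x\in I^-}P(F_{x,i})+\frac{C(j+1)^2}L. \tag{5}$$
Thus a cut that is stopped at level $i$ has a geometrically decreasing effect on later levels.

**Step 3: summation.** Let $\zeta$ be $S_I/\sqrt N$ clipped to $[-z_j,z_j]$, with $z_j$ chosen below. It is $\mathcal F_{x,j}$-measurable for every $x\in I^-$. Apply Lemma 5 to $\zeta$ and Lemma 2 to the clipping error. A difference of nested conditional expectations is an $L^2$ contraction, so (4) and (5) give
$$\|e_I^-\|^2\le Cz_j^2\bigg[\sum_{x\in I^-}\Big(h_{x,j}+\sum_{i\le j}2^{-(j-i)/2}P(F_{x,i})\Big)+\frac{(j+1)^2}L\bigg]+CN\big(e^{-cz_j^2}+(NL)^{-c}\big).$$

With the constant $c$ of this display, take $z^2=c^{-1}\log(J/\beta)$ and $z_j=\min\{z,\log(2NL)\}$. Now sum over $I$ and $j$.

- At most $CK$ cells $x$ occur. By (4), the sums over $x$ contribute at most $CKz^2\beta$.
- The terms containing $(j+1)^2/L$ contribute at most $CKL^{-1}\sum_j2^{-j}(j+1)^2\log^2(2^{j+1}L)\le CKL^{-c}$.
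- The clipping terms contribute at most $CK(\beta+L^{-c})$.

Therefore
$$\sum_{j,I}\|e_I^-\|^2\le CK\big(\beta\log(J/\beta)+L^{-c}\big). \tag{6}$$

**Step 4: the right extension.** For $e_I^+$, use the cells $x\in I^+=I+2^j$. The first side is now the selection data in cells $>x$. The second side consists of all data in cells $<x$ and the selection block of cell $x$. Set
$$\mathcal E_{x,j}=\mathcal A[x+1,r_j],\qquad\mathcal C_j=\mathcal A[l_j',r_j],\qquad\mathcal F_{x,j}=\mathcal Y[l_j',x-1]\vee\mathcal A[x,r_j],$$
and let $W_j$ be the selection data in $[r_j+1,r_j']$. Here
$$2^j\le r_j-x\le r_j'-x<5\cdot2^j,\qquad5\cdot2^j\le x-l_j'<7\cdot2^j .$$
The nesting, measurability and locality used in Steps 1–3 all hold. So (6) also holds for $e_I^+$.

Finally, $\log J\le C\log\log n$ and $\beta\log(1/\beta)\le CL^{-c}$. Lemma 3 completes the proof. ∎

### 2.4 From Leakage to Sample Splitting Validity

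For a given design, let $\Lambda^*$ be the supremum of $\Lambda$ over admissible arrays. Control of this one quantity gives control of the whole conditional law.

**Proposition 1.** Under Assumption 1, suppose that $L\to\infty$ and $\Lambda^*\to0$. Then the designs are valid whenever $\beta_r\le b_r$ and the $X_t$ are centered vectors of fixed dimension with uniformly bounded $q$th moments.

*Proof.* By (1), $Z$ is tight. For a tight sequence, validity follows if the conditional and unconditional characteristic functions differ by $o_P(1)$ at each argument (Belyaev and Sjöstedt-de Luna, 2000; see Lunde, 2019, Section 2.1 and Appendix A). Absorb the argument into $X_t$, and let constants depend on the resulting moment bound. It then suffices to show, for real $Z$, that
$$\mathbb E\big|\mathbb E[e^{iZ}\mid\mathcal A]-\mathbb Ee^{iZ}\big|\to0. \tag{7}$$

Fix an integer $M$. Put $m=\lceil2n/M\rceil$ and $g=\lceil\sqrt L\rceil$. For every $m$th inference time, delete a run of $g$ consecutive times that contains it and lies in its block. This changes $Z$ by $o(1)$ in $L^2$.

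At most $M+1$ time intervals remain. Together they contain $A$, and each contains at most $m$ inference times. By (2), their joint law is within $Mb_g=o(1)$ of the product law $Q$.

Let $Z_k$ be the contribution of the $k$th interval to $Z$. Let $\varphi_k$ be the conditional expectation of $e^{iZ_k}$ given the selection data in that interval. Under $Q$ the $\varphi_k$ are independent, $|\varphi_k|\le1$, and $\mathbb E_Q[e^{i\sum Z_k}\mid\mathcal A]=\prod_k\varphi_k$. Since $|e^{iy}-1-iy|\le2\min(|y|,y^2)$,
$$\operatorname{Var}_Q\Big(\prod_k\varphi_k\Big)\le\sum_k\operatorname{Var}\varphi_k\le CM\Lambda^*+8\sum_k\mathbb E\min(Z_k^2,Z_k^4).$$

Write $Z_k=\sqrt{m/n}\,\bar S_k$, and split according to whether $|\bar S_k|\le2z$. For $n\ge M$, Lemma 2 bounds the last sum by $C(z^4/M+e^{-cz^2}+m^{-c})$.

Let $\bar\varphi=\mathbb E_Q\prod_k\varphi_k$. We have
$$\mathbb E\big|\mathbb E[e^{iZ}\mid\mathcal A]-\bar\varphi\big|=\sup_F\big|\mathbb E[F(e^{iZ}-\bar\varphi)]\big|\le\Big(\operatorname{Var}_Q\prod_k\varphi_k\Big)^{1/2}+o(1),$$
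where $F$ ranges over complex $\mathcal A$-measurable variables with $|F|\le1$. The left side of (7) is at most twice this quantity. Let $n\to\infty$, then $M\to\infty$, then $z\to\infty$. ∎

*Proof of Theorem 1.* Since every $b_r$ is positive, (3) forces $L\to\infty$. Theorem 3 and Proposition 1 then give validity.

Suppose that (3) fails. Along a subsequence, $b_{L+1}\log\log n\ge\lambda>0$. On this subsequence $L=O((\log\log n)^{1/a})$, so Theorem 2 applies with $d=1$ and $\varepsilon=b_{L+1}$. The resulting array is admissible after a constant rescaling of $X_t$, which does not affect validity. By Cauchy–Schwarz,
$$\Lambda\ge(\mathbb E[\hat ZZ])^2/\mathbb E\hat Z^2,$$
which stays bounded away from zero.

On the other hand, $Z$ is exactly standard normal. Validity would make the conditional mean of each symmetrically clipped version of $Z$ tend to zero in $L^2$. Letting the clipping level grow would give $\Lambda\to0$, a contradiction. ∎

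### 2.5 Randomly Assigned Blocks

The counterexample uses the fact that the selection set has no gap longer than $L$. Random assignment creates occasional longer gaps, and these remove the obstruction.

**Theorem 4 (Random Designs).** Under Assumption 1, assign the blocks by independent fair coins, independently of the data. If $L\to\infty$, at any rate, then $\mathbb E\Lambda^*\to0$. Consequently, Definition 1 holds for every admissible array, with both laws taken conditionally on the coins.

*Proof.* We bound each term in Lemma 3 by a quantity that depends only on the coins. Fix $j_0\ge2$. Lemma 1 gives $\|e_I\|\le C|I|L^{-c}$, so the levels $j\le j_0$ contribute at most $C2^{j_0}L^{-c}$.

Let $j>j_0$, $N=2^j$ and $\ell=\lceil j/2\rceil$. Suppose that $I^-$ contains a run of $\ell$ consecutive blocks with no selection data. Apply Lemma 4(i), with first side the selection data in $[l',r]$ before the run and second side all data in $[l',r]$ after it. We may take $\beta=b_\ell$.

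Let $\mathcal E$ be generated by the selection data in $[l,r]$ before the run, and let $\mathcal F$ be generated by $\mathcal E$ and the second side. With $\mathcal C=\mathcal A[l,r]$ and $W$ the selection data in $[l',l-1]$, we obtain $\mathbb EH^2(\nu_{\mathcal F},\nu_{\mathcal C})\le16b_\ell$.

Use Lemma 5 with a single index, $\Gamma$ the whole space and clipping level $\log j$. Together with Lemma 2, it gives
$$\|e_I^-\|^2\le CN\big(b_\ell\log^2j+e^{-c\log^2j}+2^{-cj}\big).$$

The run is absent with probability at most $(1-2^{-\ell})^{\lfloor2N/\ell\rfloor}$. In that case we use $\|e_I^-\|^2\le\|S_I\|^2\le CN$. A run in $I^+$ handles $e_I^+$ in the same way. Hence
$$\mathbb E\Lambda^*\le C2^{j_0}L^{-c}+C\sum_{j>j_0}\big(j^{-a}\log^2j+e^{-c\log^2j}+2^{-cj}+e^{-c2^{j/2}/j}\big).$$
The series converges because $a>1$. Let $L\to\infty$, and then $j_0\to\infty$.

Every subsequence now has a further subsequence along which $\Lambda^*\to0$ almost surely. Applying Proposition 1 along it proves the last assertion. ∎

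### 2.6 Inference for Regression Coefficients After Selection

We return to the alternating design. Let the response $R_t$ and the covariate vector $U_t^{(m)}$ of model $m$ be functions of $Y_t$, with the dimension of $U_t^{(m)}$ fixed. Define
$$\Sigma_m=\frac1n\sum_{t\in B}\mathbb E[U_t^{(m)}U_t^{(m)\top}],\qquad\theta_m=\Sigma_m^{-1}\frac1n\sum_{t\in B}\mathbb E[U_t^{(m)}R_t].$$
Let $\hat\theta_m$ be the least squares estimator on $B$, and let $\mu_{m,n}$ be the law of $\sqrt n(\hat\theta_m-\theta_m)$.

Call the interval $C_m=\hat\theta_{m,1}\pm z_{1-\alpha/2}\,\hat\sigma_m/\sqrt n$ *calibrated* if there are constants $\sigma_{m,n}$, bounded away from zero, such that
$$\sqrt n(\hat\theta_{m,1}-\theta_{m,1})/\sigma_{m,n}\rightsquigarrow N(0,1),\qquad\hat\sigma_m/\sigma_{m,n}\xrightarrow P1 .$$
This property concerns one fixed model and involves no selection.

**Theorem 5 (Post-Selection Coverage).** Let Assumption 1 hold.

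(i) Suppose that (3) holds and $\beta_r\le b_r$. Let $\hat m$ be $\mathcal A$-measurable, with $P(\hat m\in\mathcal M^*)\to1$ for a fixed finite set $\mathcal M^*$. For each $m\in\mathcal M^*$, suppose that $R_t$ and $U_t^{(m)}$ have uniformly bounded moments of order $2q$, and that the eigenvalues of $\Sigma_m$ are bounded away from zero. Then
$$d_{BL}\big(\mathcal L(\sqrt n(\hat\theta_{\hat m}-\theta_{\hat m})\mid\mathcal A),\ \mu_{\hat m,n}\big)\xrightarrow P0 .$$
If the intervals are calibrated, then $P(\theta_{\hat m,1}\in C_{\hat m})\to1-\alpha$.

(ii) Suppose that $b_{L+1}\log\log n\to\infty$, and fix $d\ge2$. There is a row-wise stationary array with $\beta_r\le b_r$ and $d$ correctly specified models whose responses and covariates are i.i.d. over time and satisfy the moment and eigenvalue conditions of (i). For some $\mathcal A$-measurable $\hat m$, all calibrated intervals satisfy
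$$P(\theta_{\hat m,1}\in C_{\hat m})\to(1-\alpha)^d .$$

*Proof.* (i) By (1), the sample Gram matrix equals $\Sigma_m+o_P(1)$. The expectations of the scores $U_t^{(m)}(R_t-U_t^{(m)\top}\theta_m)$ sum to zero over $B$. Hence
$$\sqrt n(\hat\theta_m-\theta_m)=Z+o_P(1),$$
where $X_t$ is $\Sigma_m^{-1}$ times the centered score.

An $o_P(1)$ term changes a conditional law by $o_P(1)$ in $d_{BL}$. Theorem 3 and Proposition 1 therefore give validity for each $m\in\mathcal M^*$. For calibrated intervals, it follows that $P(\theta_{m,1}\in C_m\mid\mathcal A)\to1-\alpha$ in probability. Summing over the events $\{\hat m=m\}\in\mathcal A$ proves both claims.

(ii) Take the array of Theorem 2 with $\varepsilon=b_{L+1}$. Adjoin independent fair signs $R_t$, which leaves the mixing coefficients unchanged, and put $U_t^{(m)}=R_tX_{t,m}$. The covariates are i.i.d. standard normal and independent of the response. Thus $\theta_m=0$ and $\sqrt n\,\hat\theta_m=Z_m+o_P(1)$.

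Choose $\hat m$ to maximize $|\hat Z_m|$. By Theorem 2, $|Z_{\hat m}|=\max_m|Z_m|+o_P(1)$. The $Z_m$ are independent standard normal variables, which gives the limit. ∎

Lunde also treats $\tau$-dependence. That coefficient is the mean Wasserstein distance, in the sup-norm, between the conditional and unconditional laws of future observations, divided by their number. No decay rate for it permits any interleaving.

**Example 1 ($\tau$-Dependence).** Let $K\ge2$, and let the $X_t$ be i.i.d. $N(0,1)$. Add a coordinate that vanishes except at the first time $t_0$ of the last selection block. There it equals $\epsilon_n\Phi(\sum_{t\in B,\,t<t_0}X_t)$, where $\Phi$ is the normal distribution function.

Erasing this coordinate from future observations moves them by at most $\epsilon_n$ and makes them independent of the past. So $\tau_r\le2\epsilon_n$ for all $r$, with $\epsilon_n>0$ as small as we wish. Yet $Z$ has conditional variance $1/K$ given $\mathcal A$, and validity fails.

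## 3 Discussion

For alternating blocks, the two dependence conditions in Lunde (2019) behave very differently. A bound on $\tau$-dependence supports only the original split into two halves. Polynomial $\beta$-mixing, with the moments in Assumption 1, supports exactly the block lengths satisfying (3).

The lower bound is a worst-case statement. Its auxiliary covariate and selection rule are artificial, and we do not claim that common selection rules fail at this threshold. It shows that a better guarantee for alternating blocks must use more than the mixing rate, even for stationary, finitely dependent arrays.

The upper bounds are asymptotic, and we have not optimized their constants. They cover sums and a fixed finite list of regressions, with consistent variance estimation for each fixed model taken as a separate assumption. They do not address arbitrary stable estimators or mixing rates slower than those in Assumption 1.

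## Appendices

### A Two Estimates for Mixing Sums

*Proof of Lemma 1.* It suffices to treat one inference block. Put $g=\lceil\sqrt L\rceil$. Let $\xi$ be $L^{-1/2}$ times the sum of $X_t$ over the times in the block at distance more than $g$ from its complement. The omitted part has variance at most $Cg/L$.

The variable $u=\mathbb E[\xi\mid\mathcal A]$ depends only on observations outside the block, and $\|u\|_s\le\sqrt L$. The two-sided form of (1) gives
$$\|u\|^2=\operatorname{Cov}(\xi,u)\le C\sum_{r>g}r^{-1-\kappa}\le Cg^{-\kappa}.\qquad∎$$

*Proof of Lemma 2.* We may assume that $m$ is large and, by monotonicity in $z$, that $z\le\log m$. Choose $\eta\in(0,1/4)$ with $(1+a)(\frac12-2\eta)>1$.

Replace $X_t$ by the centered version of $X_t\mathbf 1\{|X_t|\le m^\eta\}$. The change has $L^s$ norm at most $2m^{-\eta(q/s-1)}$. By (1), $\bar S$ changes by $O(m^{-c})$ in $L^2$.

Divide $T$, in increasing order, into groups of $\ell=\lceil m^{1/2-2\eta}\rceil$ points, the last possibly shorter. It suffices to treat the odd and even groups separately, at the level $y=z/2$. Let $S'$ be either of these normalized sums, and let $S''$ be its version with independent groups.

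The group contributions to $S''$ are centered and bounded by $4m^{-\eta}$, and their total variance is at most $C$. Integrating Bernstein's inequality gives
$$\mathbb E(S''^2-y^2)_+\le C(e^{-cy^2}+m^{-c}).$$

By (2), the laws of $S'$ and $S''$ are within $(m/\ell)b_\ell\le Cm^{-c}$ in total variation. By (1), their second moments differ by at most $C\ell^{-\kappa}$. Since $(|u|-y)_+^2\le u^2-\min(u^2,y^2)$,
$$\mathbb E(|S'|-y)_+^2\le\mathbb E(S''^2-y^2)_++C\ell^{-\kappa}+Cy^2m^{-c}.$$
As $y\le\log m$, the lemma follows. ∎

### B Near Orthogonality Across Scales

*Proof of Lemma 3.* Put $U_j=\sum_{I\in\mathcal D_j}\mathbb E[S_I\mid\mathcal A(I^*)]$ and $T_j=\sum_{I\in\mathcal D_j}e_I$. Then $U_{j+1}-U_j=T_j$. At level $J$, every $I^*$ that occurs contains $[1,K]$. Hence
$$\sqrt K\,\mathbb E[Z\mid\mathcal A]=U_J=U_0+\sum_{j<J}T_j .$$

**One level.** Let $N=2^j$. Each $e_I$ is centered, depends on the $10N$ cells of $\hat I^*$, and satisfies $\|e_I\|_s\le4N\sqrt L$.

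If the left endpoints of $I,I'\in\mathcal D_j$ differ by $(k+11)N$ with $k\ge1$, then (1) gives
$$|\mathbb E[e_Ie_{I'}]|\le CN^2L(kNL)^{-1-\kappa}.$$
Put $w_I=\|e_I\|^2+N(NL)^{-\kappa}$. For every subfamily $\mathcal I\subset\mathcal D_j$, it follows that
$$\Big\|\sum_{I\in\mathcal I}e_I\Big\|^2\le C\sum_{I\in\mathcal I}w_I. \tag{8}$$
The same argument and Lemma 1 give $\|U_0\|^2\le CKL^{-c}$.

Let $v_j=\mathbb E_\omega\sum_{I\in\mathcal D_j}w_I$. The terms $N(NL)^{-\kappa}$ contribute at most $CKL^{-\kappa}$ to $\sum_jv_j$. It therefore remains to show that
$$\sum_{i<j}\mathbb E_\omega|\mathbb E[T_iT_j]|\le C\sum_jv_j+CKL^{-\kappa}. \tag{9}$$

Fix $i<j$, and put $N'=2^i$ and $\rho=\max(N',\sqrt N)$. For $I\in\mathcal D_j$ and $I'\in\mathcal D_i$, let $D$ be the distance from $\hat I'^*$ to the set of four endpoints of $I^*$ and $\hat I^*$. Call the pair *near* if $D\le\rho$, and *far* otherwise.

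**Far pairs.** There are three cases.

- If $\hat I'^*\subset I^*$, then $\mathbb E[e_Ie_{I'}]=0$.
- If $\hat I'^*\subset\hat I^*\setminus I^*$, then $\mathbb E[e_Ie_{I'}]=\operatorname{Cov}(S_I-\mathbb E[S_I\mid\mathcal A(I^*)],\,e_{I'})$, and the first argument is $\mathcal Y(I^*)$-measurable.
- If $\hat I'^*$ is disjoint from $\hat I^*$, then (1) applies directly.

In each case $|\mathbb E[e_Ie_{I'}]|\le CNN'L(DL)^{-1-\kappa}$. For fixed $I$, each range of $D$ of length $N'$ contains boundedly many $I'$. The sum over far $I'$ is thus at most
$$CNL^{-\kappa}\rho^{-\kappa}\le CNL^{-\kappa}2^{-j\kappa/2}.$$
Summing over $I$ and over $i<j$ gives at most $CKL^{-\kappa}\sum_jj2^{-j\kappa/2}\le CKL^{-\kappa}$.

**Near pairs.** Each $I'$ is near boundedly many $I$. If it is near any, it lies within $6\rho$ of an endpoint of the level-$j$ grid.

Condition on $\omega$ modulo $2^{i+1}$. This fixes $\mathcal D_i$ and all the numbers $w_{I'}$. The level-$j$ grid is then uniform over $N/(2N')$ equally spaced positions. A given $I'$ therefore belongs to a near pair with conditional probability at most $C\rho/N\le C2^{-(j-i)/2}$.

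Apply (8) to the intervals near each $I$, and then apply Cauchy–Schwarz over $I$ and $\omega$. The near pairs contribute at most
$$C2^{-(j-i)/4}\sqrt{v_iv_j}.$$
The sum of these bounds over $i<j$ is at most $C\sum_jv_j$. This proves (9). ∎

### C Hellinger Inequalities

*Proof of Lemma 4.* Both sides are finite-valued, so $P\ll Q$.

(i) Under $Q$, the conditional law of $W$ given $\mathcal H$ is $\nu_{\mathcal E}$. By Bayes' formula, $\nu_{\mathcal H}$ has density $p'/p$ with respect to $\nu_{\mathcal E}$ on $\{p>0\}$. Also $p'=0$ on $\{p=0\}$. This proves the identity. The inequality follows from $(\sqrt{p'}-\sqrt p)^2\le|p'-1|+|p-1|$.

(ii) Let $E=\{\max_ip_i>2\}$. Decomposing by the first such index gives $P(E)\ge2Q(E)$. Thus $P(E)\le2(P(E)-Q(E))\le2\beta$.

Let $\mathcal H_i$ be the $\sigma$-field of $p_i$. The densities form a $Q$-martingale, so
$$\mathbb E_Q[(\sqrt{p_i'}-\sqrt{p_i})^2\mid\mathcal H_i]=2\sqrt{p_i}\,\big(\sqrt{p_i}-\mathbb E_Q[\sqrt{p_i'}\mid\mathcal H_i]\big).$$
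Their square roots form a supermartingale. If $p_*$ is the last density, the expected decrements sum to at most
$$1-\mathbb E_Q\sqrt{p_*}\le1-\mathbb E_Q\min(p_*,1)\le\beta .$$
The required sum is therefore at most $2\sqrt2\,\beta\le3\beta$. ∎

*Proof of Lemma 5.* Since $\mathbb E[\delta\zeta]=\|\delta\|^2$,
$$(\mathbb EG)\|\delta\|^2=\mathbb E[\delta\zeta G]-\mathbb E[\delta\zeta(G-\mathbb EG)].$$
The last term has absolute value at most $z\|\delta\|\sqrt{\operatorname{Var}G}$.

Given $\mathcal C$, the variable $\delta$ is a function of $W$ with mean zero under $\nu_{\mathcal C}$. As $\mathcal C\subset\mathcal F_x$, Cauchy–Schwarz gives
$$|\mathbb E[\delta\mid\mathcal F_x]|=\Big|\int\delta\,d(\nu_{\mathcal F_x}-\nu_{\mathcal C})\Big|\le H(\nu_{\mathcal F_x},\nu_{\mathcal C})\big(2\mathbb E[\delta^2\mid\mathcal F_x]+2\mathbb E[\delta^2\mid\mathcal C]\big)^{1/2}.$$
Because $\zeta\mathbf 1_{\Gamma_x}$ is $\mathcal F_x$-measurable, another application of Cauchy–Schwarz gives
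$$|\mathbb E[\delta\zeta\mathbf 1_{\Gamma_x}]|\le2z\|\delta\|\big(\mathbb E[\mathbf 1_{\Gamma_x}H^2(\nu_{\mathcal F_x},\nu_{\mathcal C})]\big)^{1/2}.$$
Average over $x$, use concavity of the square root, and divide by $\|\delta\|$ if it is nonzero. ∎
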